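# A Multiscale Separation for Learning Monotone DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of learning from random examples depends on the distribution of the training data as well as on the target. A long-standing test case is the class of polynomial-size monotone DNF formulas, for which the best running time under the uniform distribution has been $n^{O(\log n)}$ since 1990. This paper shows that this cost is nearly unavoidable for statistical query algorithms trained on uniform examples, but avoidable when the examples have many different Hamming weights. First, we give an algorithm that is trained on examples of uniformly random weight, predicts accurately on uniform inputs, and runs in time $n^{O((\log n)^{1/3}(\log\log n)^3)}$. It uses only statistical queries. Second, we prove that with uniform training examples the statistical query complexity is $n^{\Omega(\log n/(\log\log n)^3)}$, improving a recent $n^{\omega(1)}$ bound. This determines the exponent in the uniform case up to a factor of $(\log\log n)^3$.

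## 1 Introduction

### 1.1 Background

A monotone DNF formula is a disjunction of terms, each of which is a conjunction of unnegated variables. Such formulas are efficiently learnable with membership queries [1]. From random examples under arbitrary distributions, they are as hard to learn as general DNF formulas [2]. Much work has therefore concentrated on the uniform distribution.

Verbeurgt's algorithm [3] learns $s$-term formulas to error $\varepsilon$ in time $n^{O(\log(s/\varepsilon))}$. Servedio [4] and Feldman [5] used monotonicity to reduce the dependence on $n$, but for $s=n$ the time remains $n^{\Theta(\log n)}$. For general DNF formulas this is optimal among statistical query algorithms, because they can express parities of $\log n$ variables [6]. Monotone formulas cannot express parities, and Feldman, Lee and Servedio [7] left their statistical query complexity open. Foroughmand-Araabi and Goliaei [8] recently proved that it is $n^{\omega(1)}$.

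Uniform examples have a single scale: almost all have Hamming weight close to $n/2$. Kalai, Samorodnitsky and Teng [9] studied symmetric distributions in which the density of ones varies between examples, and learned decision trees of logarithmic depth in polynomial time. Their method needs the target to be a polynomial of low degree, which a monotone DNF formula need not be.

This leaves two questions. Does monotonicity permit a substantially smaller exponent than $\log n$ under the uniform distribution? If it does not, do examples of many different weights permit one? For statistical query algorithms, we answer the first question negatively and the second positively.

### 1.2 Overview of This Paper

Let $\mu_p$ be the product distribution on $\{0,1\}^n$ with bias $p$. We compare two sources of independent, correctly labelled examples:

(a) **Single-scale data**, drawn from $\mu_{1/2}$.

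(b) **Multiscale data**, drawn from $\rho:=\int_0^1\mu_p\,dp$. Equivalently, the Hamming weight is uniform on $\{0,\dots,n\}$, and the input is uniform given its weight.

In both cases, let the target be a monotone DNF formula with at most $n$ terms, and ask for constant error under $\mu_{1/2}$. The table gives the exponent $E$ in the statistical query complexity $n^E$.

| Training data | Best earlier bounds known to us | This paper |
|---|---|---|
| $\mu_{1/2}$ | $\omega(1)\le E\le O(\log n)$ | $E=\Omega(\log n/(\log\log n)^3)$ (Theorem 2) |
| $\rho$ | $E=O(\log n)$ | $E=O((\log n)^{1/3}(\log\log n)^3)$ (Theorem 1) |

The upper bound also holds for the running time, and it holds when the error is measured under $\rho$. The proofs have three main ingredients:

1. **Sparse Examples Expose Their Terms.** In a positive example of small density, all but a few variables of each satisfied term are pivotal. Low-order statistics are then dominated by sets of pivotal variables.
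2. **Terms Grow Inside Small Neighborhoods.** These statistics produce small sets of variables. One of them contains a group of variables that greatly raises the probability of a positive label. Repeating this step builds an approximate term.
3. **A Single Scale Can Be Linearized.** We construct a monotone gate that rarely accepts and whose low-degree Fourier part is almost affine. A sequence of corrections of geometrically decreasing mass then makes its rejected inputs look independent to very high precision.

### 1.3 Further Related Work

General DNF formulas are learnable in polynomial time from random walks [10], and under product distributions whose coordinate biases are perturbed independently [9]. The first model has correlated examples, and the second breaks the symmetry between coordinates. The distribution $\rho$ does neither. Several common biases help in learning juntas [11], and mixing sparse and dense inputs helps in learning parities [12].

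Our lower bound follows the architecture of [8]: it randomly permutes a disjunction of rare gates whose rejected inputs are nearly a product distribution on small sets of coordinates. We contribute a gate construction with nearly optimal parameters. Random monotone formulas were used as amplifiers in [13].

The upper bound uses several known devices. Selecting variables by influence is from [4]. The decision tree in Proposition 1 is the canonical tree from proofs of Håstad's switching lemma [14]. Lemma 2 is the standard second-moment version of the spread lemma [15], and the greedy decomposition in Proposition 2 is the one used for spread approximations [16].

### 1.4 Organization of This Paper

Section 2 gives the preliminaries, and Section 3 studies discrete derivatives of monotone formulas. Section 4 describes the algorithm, which is analyzed in Section 5. Section 6 proves the lower bound and can be read independently. Section 7 concludes.

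## 2 Preliminaries and Notation

We identify points of $\{0,1\}^n$, as well as monotone terms, with subsets of $[n]$. Thus $x$ satisfies the term $T$ when $T\subseteq x$. We write $x_T:=\prod_{i\in T}x_i$. Logarithms are to base two, except for $\ln$.

**Definition 1 (Statistical Query [17]).** Given a target $f$ and an input distribution, a statistical query of tolerance $\tau$ is a function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. The oracle may return any number within $\tau$ of $\mathbb E\,\psi(x,f(x))$.

Multiscale data give access to every bias:

**Lemma 1 (Reweighting).** For all $p$ and $x$, we have $\mu_p(x)\le(n+1)\rho(x)$.

*Proof.* We have $\rho(x)=\big((n+1)\binom n{|x|}\big)^{-1}$ and $\binom n{|x|}\mu_p(x)\le1$. ∎

**Lemma 2 (Spread Sets).** Let $T$ be a random set of size at most $W$ such that $\Pr[G\subseteq T]\le(\gamma/W)^{|G|}$ for all $G$. Then $Y\sim\mu_\gamma$ contains a set in the support of $T$ with probability at least $1/e$.

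*Proof.* Let $Z(Y):=\mathbb E_T[\gamma^{-|T|}\mathbf 1_{T\subseteq Y}]$, so that $\mathbb EZ=1$. For an independent copy $T'$ of $T$,
$$\mathbb EZ^2=\mathbb E\gamma^{-|T\cap T'|}\le\mathbb E_T\sum_{G\subseteq T}W^{-|G|}\le e.$$
By Cauchy–Schwarz, $\Pr[Z>0]\ge1/e$. ∎

**Lemma 3 (Links).** Let $\mathcal D$ be a family of at most $M$ sets of size $i$. In polynomial time one can assign sets $V(S')$, called links, to $(i-1)$-sets $S'$ so that $|V(S')|\le iM^{1/i}$ and every member of $\mathcal D$ has the form $S'\cup\{v\}$ with $v\in V(S')$.

*Proof.* The degree of an $(i-1)$-set is the number of members containing it. Let $S'$ have the smallest positive degree $d$. Starting from an ordered member, replace its entries one at a time while staying in $\mathcal D$. Each step has at least $d$ choices, so $d^i\le i!\,M$. Set $V(S'):=\{v:S'\cup\{v\}\in\mathcal D\}$, delete these members, and repeat. Unassigned links are empty. ∎

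## 3 Discrete Derivatives of Monotone Formulas

**Definition 2 (Pivotal Set and Derivatives).** Let $g$ be a monotone DNF formula with $g(x)=1$. Define
$$C(x):=\{i\in x:g(x\setminus\{i\})=0\},\qquad \Delta_S(x):=\sum_{S'\subseteq S}(-1)^{|S'|}g(x\setminus S').$$

The set $C(x)$ is the intersection of the terms satisfied by $x$. We have $\Delta_S(x)=0$ unless $S\subseteq x$. Summands in which $S'$ meets $C(x)$ vanish, so
$$\Delta_S(x)=\Delta_{S\setminus C(x)}(x),\qquad\text{and}\qquad \Delta_S(x)=1\ \text{ if }S\subseteq C(x).\tag{1}$$

Other sets can have derivatives of either sign. For example, if $g=x_1\vee x_2$ and $x=\{1,2\}$, then $\Delta_{\{1,2\}}(x)=-1$. The next proposition limits the cancellation that such sets can cause.

**Proposition 1.** Let $C\subseteq x$ and $r\ge1$. Suppose that every term satisfied by $x$ has at most $r$ elements outside $C$. Then for all $\ell\ge1$,
$$\sum_{|Q|=\ell,\ Q\cap C=\emptyset}|\Delta_Q(x)|\le(4r)^\ell.$$

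*Proof.* Consider the function $u\mapsto g(x\setminus u)$ on $\{0,1\}^{x\setminus C}$. Its coefficient on the monomial $u_Q$ is $(-1)^{|Q|}\Delta_Q(x)$.

We compute this function by a decision tree that works in phases. In each phase, take the first term satisfied by $x$ in which no $u_v=1$ has been found. Query its unqueried variables outside $C$ until a one appears. Accept if no one appears, and reject if no term is left.

Each phase makes at most $r$ queries. Hence at most $r^i$ accepting leaves have exactly $i$ ones, and each of them has at most $r(i+1)$ zeros. The indicator of such a leaf is a product of $i$ factors $u_v$ and at most $r(i+1)$ factors $1-u_v$. For $i<\ell$, its degree-$\ell$ coefficients have total absolute value at most
$$\binom{r(i+1)}{\ell-i}\le r^{\ell-i}e^{i+1}.$$
For $i=\ell$ the total is $1$, and for $i>\ell$ it is $0$. Summing over the accepting leaves gives at most $r^\ell(1+e+\dots+e^\ell)\le(4r)^\ell$. ∎

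## 4 The Proposed Learning Algorithm

Let $f$ be a monotone DNF formula with at most $s$ terms. Fix a constant $c\in(0,1/2]$, and put $L:=\log(ns/\varepsilon)$ and $\Lambda:=\log L$. Implied constants may depend on $c$. We assume that $L$ exceeds a sufficiently large constant, since otherwise $n$ is bounded and the truth table can be learned directly. Set
$$w:=\lceil2L/c\rceil,\quad W:=8w,\quad k_0:=\lceil W/L^{2/3}\rceil,\quad r:=\lceil L^{2/3}/\Lambda\rceil,\quad j_0:=\lceil L^{2/3}\Lambda\rceil,$$
$$H:=5\Lambda j_0+3,\qquad\lambda:=2^{-\lceil L^{1/3}\Lambda^2\rceil},\qquad t:=\lambda^2,\qquad\gamma:=L^{-3}.$$

We couple two scales. Draw $X\sim\mu_c$, and obtain $x$ by keeping each element of $X$ independently with probability $t$. Then $x\sim\mu_{ct}$. Conversely, given $x$, the learner can generate $X$ by adding each missing element independently with probability $c(1-t)/(1-ct)$. The label of $X$ is never needed.

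The algorithm maintains a monotone DNF hypothesis $h$ and a partial term $K$. Define
$$F(K):=\Pr[h(X\cup K)=0,\ f(x\cup K)=1].$$
Let $\nu$ be the law of the pair $(X,x)$, restricted to $[n]\setminus K$ and conditioned on this event. From now on, $C(x)$, $\Delta_S(x)$ and "terms" refer to the formula $g:=f(\,\cdot\cup K)$. Put
$$\nu[S]:=\nu(S\subseteq x),\qquad\operatorname{piv}(S):=\nu(S\subseteq C(x)),\qquad D(S):=\mathbb E_\nu\Delta_S(x).$$

The learner does not observe pivotal sets. It can, however, estimate $D(S)$, because
$$D(S)=\mathbb E_\nu\Big[\mathbf 1_{S\subseteq X}\Big(\frac{-t}{1-t}\Big)^{|S\setminus x|}\Big].\tag{2}$$
To verify this, multiply both sides by $F(K)$, and fix $X\supseteq S$ with $h(X\cup K)=0$ together with $x\setminus S$. Averaging either side over $x\cap S$ gives $t^{|S|}\sum_{S'\subseteq S}(-1)^{|S'|}g((x\cup S)\setminus S')$.

**Algorithm.** Start with $h\equiv0$.

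1. Estimate $F(\emptyset)$ to within $t^{3w}/2$. If the estimate is below $\frac32t^{3w}$, output $h$. Otherwise set $K:=\emptyset$.
2. Estimate $\Pr_{Y\sim\mu_\gamma}[f(Y\cup K)=1]$ to within $0.05$. If the estimate is at least $0.3$, add the term $K$ to $h$ and return to Step 1.
3. For each $1\le i\le k_0$, estimate $D(S)$ for all $i$-sets $S\subseteq[n]\setminus K$. Form a family $\mathcal D_i$ that contains every $S$ with $D(S)\ge2\cdot2^{-iH}$ and no $S$ with $D(S)<2^{-iH}$. Compute its links by Lemma 3.
4. Call $J$ a *candidate* if $1\le|J|\le j_0$ and $J$ lies inside one link. For each candidate, estimate $\nu[J]$ to within $\lambda^{|J|}/4$. Choose one whose estimate is at least $\frac34\lambda^{|J|}$, replace $K$ by $K\cup J$, and return to Step 2.

## 5 Analysis of the Learning Algorithm

Assume for now that all estimates have the required accuracy. The set chosen in Step 4 satisfies $\nu[J]\ge\lambda^{|J|}/2$. Since $c\le1/2$,
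$$F(K\cup J)=\frac{\nu[J]\,F(K)}{(ct)^{|J|}}\ge\lambda^{-|J|}F(K).$$
Since also $F\le1$, throughout Steps 2–4 we have
$$F(K)\ge t^{3w},\qquad|K|\le6w.\tag{3}$$
The main task is to show that Step 4 always finds a set.

### 5.1 Positive Examples at the Small Scale

We use two properties of $\nu$. First, (3) gives
$$\nu[G]\le t^{|G|-3w}.\tag{4}$$
Second, if $\mathcal E$ is a family closed under taking subsets and $i\in G$, then
$$\nu\big(x\in\mathcal E,\ G\subseteq x,\ i\notin C(x)\big)\le2t\,\nu\big(x\in\mathcal E,\ G\setminus\{i\}\subseteq x\big).\tag{5}$$
Indeed, on the left-hand event the map $(X,x)\mapsto(X,x\setminus\{i\})$ is injective. It preserves the conditioning event and multiplies probabilities by $(1-t)/t$.

**Definition 3 (Regular Example).** A point $x$ is regular if every term $T$ that it satisfies has the following properties:

- (i) $|T|\le W$;
- (ii) $|T\setminus C(x)|\le r$;
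- (iii) $\nu[T]\ge\lambda^r$.

**Proposition 2.** Under $\nu$, the point $x$ is irregular with probability at most $3W\lambda$. Moreover, for $1\le i\le k_0$,
$$\mathbb E_\nu\Big[\mathbf 1_{x\text{ irregular}}\sum_{|S|=i}|\Delta_S(x)|\Big]\le1,\qquad\mathbb E_\nu\sum_{|S|=i}|\Delta_S(x)|\le(5W)^i.\tag{6}$$

*Proof.* By (4), property (i) fails with probability at most $st^{5w}\le t^L$. Property (iii) fails with probability at most $s\lambda^r\le2^{L-L\Lambda}\le\lambda$.

For (ii), we partition the points greedily. Let $\mathcal E$ be the family of remaining points, initially all of them. While $\nu(\mathcal E)\ge t$, choose $G$ to maximize
$$\lambda^{-|G|}\,\nu(x\in\mathcal E,\ G\subseteq x),$$
and remove the piece $\{x\in\mathcal E:G\subseteq x\}$. The family $\mathcal E$ stays closed under taking subsets.

Comparing $G$ with the empty set and using (4) gives $t\lambda^{|G|}\le t^{|G|-3w}$. Hence $|G|\le6w+2\le W$. Conditionally on the piece, two further comparisons apply:

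- Comparing $G$ with $G\setminus\{i\}$ and using (5), each $i\in G$ is non-pivotal with probability at most $2t/\lambda=2\lambda$.
- Comparing $G$ with $G\cup T$, each term with $|T\setminus G|>r$ is satisfied with probability at most $\lambda^r$.

If none of these events occurs, then (ii) holds. Thus (ii) fails with probability at most $t+2W\lambda+s\lambda^r$, and the first claim follows.

If (i) holds, Proposition 1 with $C=\emptyset$ gives $\sum_{|S|=i}|\Delta_S(x)|\le(4W)^i$. In all cases this sum is at most $(2n)^i$. The first expectation in (6) is therefore at most
$$3W\lambda(4W)^i+t^L(2n)^i.$$
This is at most $1$, because $i=O(L^{1/3})$, $\log W=O(\Lambda)$ and $\log n\le L$. The second expectation is then at most $(4W)^i+1\le(5W)^i$. ∎

By (6), $|\mathcal D_i|\le(5W2^H)^i$. Hence every link has size at most $5Wk_02^H$.

### 5.2 Growing a Term

**Proposition 3.** Whenever the algorithm reaches Step 4, some candidate satisfies $\nu[J]\ge\lambda^{|J|}$.

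*Proof.* Suppose that no candidate does. Put $q:=L^{-5}$, and call a nonempty set $G$ *dense* if $\nu[G]\ge q^{|G|}$.

Let $G$ be an inclusion-minimal dense set of size at most $W$. Then $\nu[G\setminus\{i\}]\le\nu[G]/q$ for each $i\in G$. By (5),
$$\operatorname{piv}(G)\ge(1-2Wt/q)\,\nu[G]\ge q^{|G|}/2.\tag{7}$$

*Dense sets are large.* Suppose that such a $G$ has $|G|\le j_0$. Each $v\in G$ then satisfies $D(\{v\})=\operatorname{piv}(\{v\})\ge q^{j_0}/2=4\cdot2^{-H}$. So $G$ lies in the single link of $\mathcal D_1$ and is a candidate. Since $q\ge\lambda$, this contradicts our assumption. Hence all dense sets have more than $j_0$ elements.

*Dense sets are common.* Let $T(x)$ be the first term satisfied by $x$. Let $\mathcal A$ be the event that $x$ is regular and $T(x)$ has no dense subset. If $\nu(\mathcal A)\ge1/2$, then for every $G$,
$$\nu(G\subseteq T(x)\mid\mathcal A)\le(2q)^{|G|}\le(\gamma/W)^{|G|}.$$
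Lemma 2 would then give $\Pr_{\mu_\gamma}[g=1]\ge1/e>0.35$, and Step 2 would have accepted $K$. So $\nu(\mathcal A)<1/2$.

By Proposition 2 and the pigeonhole principle, there is $j\in(j_0,W]$ such that
$$\nu\big(x\text{ is regular and }T(x)\text{ contains a minimal dense set of size }j\big)\ge\frac1{3W}.\tag{8}$$
Define
$$\mathcal H:=\{S:\operatorname{piv}(S)\ge q^j/2\},\qquad k:=\lfloor j/L^{2/3}\rfloor\le k_0,\qquad i_0:=\lceil j/j_0\rceil\le4k/\Lambda.$$
The family $\mathcal H$ is closed under taking subsets. Let $\mathcal H_i$ consist of its $i$-sets, and let $n_i(x)$ count the members of $\mathcal H_i$ inside $C(x)$. Put
$$N_i:=\mathbb E_\nu n_i(x)=\sum_{S\in\mathcal H_i}\operatorname{piv}(S),\qquad\text{so that }N_0=1.$$
We derive incompatible bounds on $N_k$.

*A lower bound.* On the event in (8), the dense set has at least $j-r\ge j/2$ elements in $C(x)$, by property (ii). All its subsets lie in $\mathcal H$, by (7). Therefore
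$$N_k\ge\frac1{3W}\binom{j-r}k\ge\frac1{3W}\Big(\frac{L^{2/3}}2\Big)^k.\tag{9}$$

*An upper bound.* Let $i_0\le i\le k$. We split $\mathcal H_i$ according to membership in $\mathcal D_i$.

If $x$ is regular, every link meets $C(x)$ in fewer than $r$ elements. Otherwise, $r$ of these elements would form a candidate $J\subseteq T(x)$, and (iii) would give $\nu[J]\ge\lambda^r$. By Lemma 3, the set $C(x)$ therefore contains at most $r\,n_{i-1}(x)$ members of $\mathcal H_i\cap\mathcal D_i$. Bounding the irregular points by (1) and (6), we obtain
$$\sum_{S\in\mathcal H_i\cap\mathcal D_i}\operatorname{piv}(S)\le rN_{i-1}+1.\tag{10}$$

Next, $i\ge i_0$ implies $q^j/2\ge4\cdot2^{-iH}$. Every $S\in\mathcal H_i\setminus\mathcal D_i$ thus has $D(S)\le\operatorname{piv}(S)/2$, and so
$$\operatorname{piv}(S)\le2|D(S)-\operatorname{piv}(S)|\le2\,\mathbb E_\nu\big[\mathbf 1_{S\not\subseteq C(x)}|\Delta_S(x)|\big].$$
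For regular $x$, split $S$ into $S\cap C(x)$, which belongs to $\mathcal H$, and a remainder of size $\ell\ge1$. By (1), Proposition 1 with $C=C(x)$, and (6),
$$\sum_{S\in\mathcal H_i\setminus\mathcal D_i}\operatorname{piv}(S)\le2\sum_{\ell=1}^i(4r)^\ell N_{i-\ell}+2.\tag{11}$$

Adding (10) and (11) and using $N_0=1$ gives $N_i\le3\sum_{\ell=1}^i(4r)^\ell N_{i-\ell}$. For $i<i_0$, (6) gives $N_i\le(5W)^{i_0}$. Since $3\sum_{\ell\ge1}4^{-\ell}=1$, induction yields
$$N_k\le(5W)^{i_0}(16r)^k.$$

Finally, $3W(5W)^{i_0}\le L^{4i_0}\le2^{16k}$. Comparing with (9) gives $L^{2/3}\le2^{21}r$. This is false for large $L$, because $r=\lceil L^{2/3}/\Lambda\rceil$. ∎

### 5.3 Running Time and Risk

**Theorem 1.** Fix $c\in(0,1/2]$. Given examples from $\rho$ labelled by an $s$-term monotone DNF formula $f$, the algorithm outputs, with probability at least $0.99$, a monotone DNF formula $h$ such that
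$$\Pr_{\mu_p}[h\ne f]\le\varepsilon\qquad\text{for all }p\in[c,1-c].$$
It runs in time $2^{O(L^{4/3}\log^3L)}$, where $L=\log(ns/\varepsilon)$. It can also be implemented with statistical queries whose number and inverse tolerance obey the same bound.

*Proof.* By Proposition 3 and (3), each term is completed after at most $6w$ passes through Step 4. Adding it increases $\Pr_{\mu_c}[h=1]$ by
$$c^{|K|}\Pr[h(X\cup K)=0]\ge c^{6w}t^{3w}.$$
Hence at most $2^{O(L^{4/3}\Lambda^2)}$ terms are added. Each pass examines at most
$$n^{O(k_0)}(5Wk_02^H)^{O(j_0)}=2^{O(L^{4/3}\Lambda^3)}$$
sets.

By (2), every estimated quantity is a conditional expectation of a $[-1,1]$-valued function of one labelled example from $\mu_{ct}$ or $\mu_\gamma$ and of the learner's own randomness. By (3), the conditioning events have probability at least $2^{-O(L^{4/3}\Lambda^2)}$. The required accuracies are also at least $2^{-O(L^{4/3}\Lambda^2)}$. Lemma 1 converts these quantities into ratios of statistical queries under $\rho$, at a cost of a factor $n+1$ in tolerance. With fresh examples for each query, Hoeffding's inequality and a union bound make all estimates accurate within the stated time.

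It remains to bound the error for $p\in[c,1-c]$.

*False positives.* Every term $K$ of $h$ satisfies $\Pr_{\mu_\gamma}[f(Y\cup K)=1]\ge1/4$. The distribution $\mu_p$ dominates the union of $\lfloor c/\gamma\rfloor$ independent samples from $\mu_\gamma$. By monotonicity,
$$\Pr_{\mu_p}[f(Y\cup K)=0]\le(3/4)^{\lfloor cL^3\rfloor}\le2^{-L^2}.$$
Summing over the terms of $h$ gives $\Pr_{\mu_p}[h=1,f=0]\le\varepsilon/2$.

*False negatives.* At termination, $F(\emptyset)\le2t^{3w}$. For a term $T$ of $f$ with $|T|\le w$, monotonicity of $h$ gives
$$\Pr_{\mu_p}[h(Y\cup T)=0]\le\Pr_{\mu_c}[h(X\cup T)=0]\le\frac{F(\emptyset)}{(ct)^{|T|}}\le2t^w\le\frac\varepsilon{2s}.$$
A longer term is satisfied with probability at most $(1-c)^w\le\varepsilon/(2s)$. Summing over the terms of $f$ gives $\Pr_{\mu_p}[h=0,f=1]\le\varepsilon/2$. ∎

**Corollary 1.** Polynomial-size monotone DNF formulas are learnable from $\rho$ in time $n^{O((\log n)^{1/3}(\log\log n)^3)}$. The error can be made inverse polynomial under $\mu_{1/2}$, or any fixed positive constant under $\rho$.

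*Proof.* For the first claim take $c=1/2$. For the second, the error under $\rho$ is at most $\varepsilon+2c$. ∎

## 6 A Hard Family for Single-Scale Data

Notation in this section is local. Let $k$ be a sufficiently large integer, and let $m$ be a power of two in $[k^{10},2k^{10})$. Set
$$B:=m^k,\quad b:=\log B,\quad u_0:=40b,\quad N:=10b+1,\quad j:=\lceil100u_0\ln N\rceil=O(k\log^2k).$$

Inputs are uniform on $\{0,1\}^m$. We write $y:=|x|/m$, $\chi_i:=2x_i-1$ and $\chi_S:=\prod_{i\in S}\chi_i$. There are at most $B$ sets of size at most $k$. We use the seminorm
$$\|\phi\|:=\max_{|S|\le k}|\mathbb E[\phi\chi_S]|.$$
For a random formula $\phi$, we write $\bar\phi(x):=\Pr[\phi(x)=1]$.

### 6.1 A Random Gate With Nearly Affine Mean

Put $y_1:=N^{1/j}/2$ and $\eta:=1-N^{-2/j}$. Then $1/j\le\eta\le1/(50u_0)$. We first construct a random formula whose rejection probability is almost affine near $y=1/2$, with slope of order $1/\eta$.

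**Lemma 4 (Amplifier).** There is a random monotone DNF formula, with at most $4^jN^4$ terms in expectation, whose rejection probability $\zeta(y)$ depends only on $y$. Moreover, $\tilde y:=y_1(1-\eta\zeta(y))$ satisfies
$$|\tilde y-y|\le B^{-10}\qquad\text{whenever }|2y-1|\le1/(2j).$$

*Proof.* We use the classical rational approximation to the square root. Let $\xi:=(2y)^j$, $z:=(\xi-1)/(\xi+1)$ and $\theta_i:=(i-\frac12)\pi/N$. The Poisson kernel identity gives
$$\frac{\xi^2}{\cos^2\theta+\xi^2\sin^2\theta}=\xi\sum_{a\in\mathbb Z}z^{|a|}e^{2\mathrm ia\theta}.$$
Averaging over the nodes,
$$\Sigma(\xi):=\frac1N\sum_{i=1}^N\frac{\xi^2}{\cos^2\theta_i+\xi^2\sin^2\theta_i}=\xi\,\frac{1-z^N}{1+z^N}.\tag{12}$$

Letting $\xi\to\infty$ shows that $\sum_i\csc^2\theta_i=N^2$. Since $N$ is odd, one node equals $\pi/2$. The weights $\omega_i:=\csc^2\theta_i/(N^2-1)$ of the other nodes therefore sum to one. With $\vartheta:=1-N^{-2}$, we can write
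$$\Sigma(\xi)=N(1-\vartheta\zeta_1),\qquad\zeta_1:=\sum_{\theta_i\ne\pi/2}\frac{\omega_i}{1+\xi^2\tan^2\theta_i}.$$

The number $\zeta_1$ is the rejection probability of the following random formula. Choose $i$ with probability $\omega_i$. Draw a geometric number of terms, supported on $\{0,1,\dots\}$, with mean $4^j\tan^2\theta_i\le4^jN^2$. Each term consists of $2j$ independent uniform indices, so it accepts $x$ with probability $y^{2j}$.

Next, $\Gamma(v):=(1-(1-\vartheta v)^{1/j})/\eta$ has nonnegative Taylor coefficients, with $\Gamma(1)=1$ and $\Gamma'(1)\le N^2$. Take the disjunction of a random number of independent copies of the formula above, where the number has generating function $\Gamma$. Its rejection probability is $\zeta=\Gamma(\zeta_1)$. By (12),
$$\tilde y=\tfrac12\Sigma(\xi)^{1/j}=y\Big(\frac{1-z^N}{1+z^N}\Big)^{1/j}.$$
In the stated window, $\xi\in[1/2,2]$ and so $|z|\le1/3$. Thus $|\tilde y-y|\le3^{1-N}\le B^{-10}$. ∎

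To make acceptance rare, we conjoin a random term. For $u_0\le u\le k^3$, let $A$ be a uniform $u$-subset of $[m]$. Independently, draw $k$ symbols uniformly and independently from $[m]\cup\{\text{blank}\}$, and let $A'$ be the set of indices drawn. Define
$$J_u(x):=2^u\,\mathbb E_A\,x_A,\qquad P_0(x):=\mathbb E_{A'}\,x_{A'},$$
$$M_u:=2^{-u}J_uP_0=\prod_{i=0}^{u-1}\frac{my-i}{m-i}\cdot\Big(\frac{my+1}{m+1}\Big)^k.$$
Thus $M_u$ is the mean of the term $A\cup A'$. Every monomial $x_S$ with $|S|\le k$ has coefficient at least $(m+1)^{-k}\ge1/(2B)$ in $P_0$.

**Lemma 5 (Nearly Affine Mean).** For $u=u_0$, there are a random monotone DNF formula $\phi\le x_A$ with at most $2\cdot4^jN^4$ terms in expectation, a number $\kappa\in[1,4/3]$, and a function $\ell=a_0+a_1\sum_i\chi_i$ such that
$$\|\bar\phi+\kappa M_{u_0}-\ell\|\le2^{-u_0}B^{-9},\qquad2^{-u_0-k-1}\le a_0\le3\cdot2^{-u_0},\qquad0<a_1\le a_0/2.$$

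*Proof.* Regard $M:=M_{u_0}$ as a polynomial in $y$. Its $u_0+k$ roots are real and at most $u_0/m$. Hence
$$M(y_1(1-\eta v))=M(y_1)\prod_i(1-\eta_iv),\qquad0<\eta_i\le2\eta,\qquad\sum_i\eta_i\le1/4.$$
Write $\prod_i(1-\eta_iv)^{-1}=\sum_{a\ge0}h_av^a$. Then $h_0=1$ and $0\le h_a\le h_1h_{a-1}\le h_{a-1}/4$. Consequently,
$$\Theta(v):=\frac{2-v}{\prod_i(1-\eta_iv)}=2-\sum_{a\ge1}d_av^a,\qquad d_a:=h_{a-1}-2h_a\ge0.$$
Put $\kappa:=\Theta(1)\in[1,4/3]$. We have $\sum_ad_a=2-\kappa\le1$ and $\sum_aa\,d_a\le2$.

With probability $d_a$, let $\phi$ be the conjunction of the term $A\cup A'$ with the disjunction of $a$ independent amplifiers. With the remaining probability, let $\phi\equiv0$. This formula has the stated expected size, and
$$\bar\phi=M(y)\sum_{a\ge1}d_a(1-\zeta^a)=M(y)(\Theta(\zeta)-\kappa).$$

Define $\ell(y):=M(y_1)\big(2-(1-y/y_1)/\eta\big)$. Then $M(\tilde y)\Theta(\zeta)=\ell(\tilde y)$ exactly, and so
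$$\bar\phi+\kappa M-\ell=\big(M(y)-M(\tilde y)\big)\Theta(\zeta)+\ell(\tilde y)-\ell(y).\tag{13}$$

We have
$$2^{-u_0-k-1}\le M(1/2)\le M(y_1)\le y_1^{u_0}\le e^{0.01}2^{-u_0}.$$
Also $a_0=\ell(1/2)\in[M(y_1),2M(y_1)]$ and $a_1=M(y_1)/(2my_1\eta)\le a_0j/m$. These give the bounds on $a_0$ and $a_1$.

The interval $[y_1(1-\eta),y_1]$ contains $\tilde y$ and the window of Lemma 4. On this interval, the derivatives of $M$ and $\ell$ are at most $m2^{-u_0}$ in absolute value. Since $0\le\Theta(\zeta)\le2$, the absolute value of (13) is at most $3m2^{-u_0}B^{-10}$ inside the window. Outside the window it is at most $4$, and that event has probability at most $2e^{-m/(8j^2)}\le e^{-k^7}$. The norm bound follows. ∎

### 6.2 Correcting the Gate Scale by Scale

Let $Q:=B^{20}$. The next two lemmas allow us to realize a prescribed low-degree part by an actual formula.

**Lemma 6 (Sampling).** Let $u_0\le u\le k^3$ and $\beta:=Q2^{-u}$. Let $g$ be Boolean with $\mathbb Eg\le4B^{-20}$. Let $\phi\le x_A$ be a random formula, where $A$ is a uniform $u$-set. For $Q'\le2Q$ independent copies, put $g':=g\vee\phi_1\vee\dots\vee\phi_{Q'}$. Then, with probability at least $2/3$,
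$$\|g'-g-Q'\bar\phi\|\le\beta B^{-8}.$$

*Proof.* For independent copies $A_1,A_2$ of $A$,
$$\mathbb EJ_u^2=\mathbb E\,2^{|A_1\cap A_2|}\le(1+u/m)^u\le2.$$
Pointwise, we have $\bar\phi\le2^{-u}J_u$ and
$$0\le g+\sum_i\phi_i-g'\le g\sum_i\phi_i+\sum_{i<i'}\phi_i\phi_{i'}.$$
By Cauchy–Schwarz, the expected $L^1$ norm of this overlap is at most $2\beta\sqrt{2\mathbb Eg}+4\beta^2$.

Each Fourier coefficient of $\phi_i$ has absolute value at most $2^{-u}$. Independence therefore gives
$$\mathbb E\Big\|\sum_i\phi_i-Q'\bar\phi\Big\|\le B\sqrt{2Q}\,2^{-u}.$$
Since $\beta\le B^{-20}$, the total expected error is $O(\beta B^{-9})$. Apply Markov's inequality. ∎

**Lemma 7 (Adjustment).** Let $u_0\le u\le k^3$, and let $v$ be a function with $\|v\|\le3B^{-4}$. There is a polynomial $P=\sum_{|S|\le k}p_Sx_S$ with $\|J_uP-v\|=0$ and $\sum_S|p_S|\le1/(2B)$.

*Proof.* If $|x|\ge m/2-m^{3/5}$, then $J_u(x)\ge(1-4m^{-2/5})^u\ge1/2$. The complementary event has probability at most $e^{-2k^2}\le1/(2B)$. Every polynomial of degree at most $k$ satisfies $P(x)^2\le B\,\mathbb EP^2$. Hence $\mathbb E[J_uP^2]\ge\frac14\mathbb EP^2$.

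Thus multiplication by $J_u$, followed by projection to degree at most $k$, is an invertible map on these polynomials, and its inverse has $L^2$ norm at most $4$. This gives $P$ with $\|J_uP-v\|=0$ and $(\mathbb EP^2)^{1/2}\le12B^{-7/2}$. Its Fourier coefficients have absolute sum at most $12B^{-3}$. Passing to monomials multiplies this by at most $3^k$, which leaves it below $1/(2B)$. ∎

**Proposition 4 (The Gate).** There are a monotone DNF formula $g$ on $m$ variables with $2^{O(k\log^2k)}$ terms, and numbers $G\in[B^{-21},3B^{-20}]$ and $\delta\in(0,G]$, such that
$$\Big\|(1-g)-(1-G)\prod_{i=1}^m(1-\delta\chi_i)\Big\|\le B^{-4k}.$$

*Proof.* Put $G:=Qa_0$, $\delta:=Qa_1/(1-G)$ and $g^*:=1-(1-G)\prod_i(1-\delta\chi_i)$. Lemma 5 gives the stated ranges, and $\|g^*-Q\ell\|\le\delta^2$.

Let $u_i:=u_0+4bi$ and $\beta_i:=Q2^{-u_i}=B^{-20-4i}$. Note that $u_k\le k^3$. We construct $g_0,\dots,g_k$ such that
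$$e_i:=g^*-g_i-\kappa QM_{u_i}\qquad\text{satisfies}\qquad\|e_i\|\le\beta_iB^{-4}.\tag{14}$$

Let $g_0$ be the disjunction of $Q$ independent copies of the formula in Lemma 5. By Lemma 6 and Markov's inequality, some realization has at most $6Q4^jN^4$ terms and satisfies
$$\|e_0\|\le\delta^2+\beta_0B^{-9}+\beta_0B^{-8}\le\beta_0B^{-4}.$$

Given $g_i$, put $v:=(e_i-\kappa QM_{u_{i+1}})/\beta_i$, so that $\|v\|\le3B^{-4}$. Take $P$ from Lemma 7 with $u=u_i$. The monomial coefficients of $(\kappa P_0+P)/2$ are nonnegative and sum to at most one.

Choose $S$ with probability equal to the coefficient of $x_S$, and let $\phi:=x_{A\cup S}$ for an independent uniform $u_i$-set $A$. With the remaining probability, let $\phi\equiv0$. Then
$$2Q\bar\phi=\kappa QM_{u_i}+\beta_iJ_{u_i}P.$$
In degrees at most $k$, this agrees with $g^*-g_i-\kappa QM_{u_{i+1}}$.

Let $g_{i+1}$ be the disjunction of $g_i$ and $2Q$ copies of $\phi$. Lemma 6 applies, because $\mathbb Eg_i\le\beta_0+2\sum_{a<i}\beta_a\le4B^{-20}$. It provides a realization with $\|e_{i+1}\|\le\beta_iB^{-8}=\beta_{i+1}B^{-4}$.

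Take $g:=g_k$. By (14), $\|g^*-g\|\le2\beta_k\le B^{-4k}$. The number of terms is at most $6Q4^jN^4+2Qk=2^{O(k\log^2k)}$. ∎

### 6.3 The Statistical Query Lower Bound

**Theorem 2.** There is a constant $c_0>0$ with the following property. For large $n$, put $q_n:=n^{c_0\log n/(\log\log n)^3}$. There is a distribution on monotone DNF formulas with $n$ variables and at most $n$ terms, together with a valid oracle, against which every algorithm making at most $q_n$ statistical queries of tolerance $1/q_n$ under $\mu_{1/2}$ has error at least $1/2-o(1)$ with probability $1-o(1)$.

*Proof.* Take $R:=\lfloor(\ln2)/G\rfloor\in[B^{19},B^{21}]$ disjoint blocks of $m$ variables. Let $f$ be the disjunction of one copy of $g$ on each block. Let $f_\pi$ be obtained from $f$ by a uniformly random permutation $\pi$ of the $Rm$ variables. Then
$$p_0:=\Pr[f_\pi=0]=(1-\mathbb Eg)^R=\tfrac12+o(1).$$

Let $\mu'$ be the product distribution with $\mathbb E\chi_i=-\delta$. Its $\chi^2$-divergence from uniform is $(1+\delta^2)^{Rm}-1=o(1)$. We first show that for every $\psi$ with values in $[-1,1]$,
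$$\mathbb E_\pi\big|\mathbb E[\psi\mid f_\pi=0]-\mathbb E_{\mu'}\psi\big|\le B^{-3k}.\tag{15}$$

We use the orthonormal basis $\chi'_S:=\prod_{i\in S}\big((\chi_i+\delta)/\sqrt{1-\delta^2}\big)$ of $L^2(\mu')$. On one block, let $\varrho$ be the density, relative to $\mu'$, of a uniform input conditioned on $g=0$. Proposition 4 gives
$$\mathbb E_{\mu'}\varrho^2\le(1-\mathbb Eg)^{-2}(1-\delta^2)^{-m}\le1+3G,\qquad|\hat\varrho(S)|\le6B^{-4k}\quad(1\le|S|\le k).$$
For the second bound, each $\chi_{S'}$ with $|S'|\le k$ has conditional mean within $3B^{-4k}$ of $(-\delta)^{|S'|}$. Moreover, $\chi'_S$ is a combination of these characters with coefficients of absolute sum at most $2$.

Given $f=0$, the blocks are independent. The conditional density is therefore $\Psi=\varrho^{\otimes R}$, and $\mathbb E_{\mu'}\Psi^2\le e^{3GR}\le8$. We divide the nonempty Fourier indices of $\Psi$ into three groups:

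1. Sets that meet some block in between $1$ and $k$ elements. Their squared coefficients sum to at most $8RB(6B^{-4k})^2\le B^{-7k}$.
2. Other sets that meet more than $k^3$ blocks. Their squared coefficients sum to at most $\sum_{d>k^3}(3GR)^d/d!\le B^{-7k}$.
3. The remaining family $\mathcal S$.

A member of $\mathcal S$ has some size $a\in(k,k^3m]$ and lies in a union of $d:=\lfloor a/k\rfloor$ blocks. A uniform $a$-set lies in such a union with probability at most
$$R^d(d/R)^a\le(k^2mR^{1/k-1})^a\le R^{-a/2}\le B^{-9k}.$$
By Parseval's identity, $\mathbb E_\pi\sum_{S\in\pi\mathcal S}\hat\psi(S)^2\le B^{-9k}$. Cauchy–Schwarz now bounds the left side of (15) by $\sqrt{8B^{-9k}}+\sqrt{2B^{-7k}}\le B^{-3k}$.

For a query $\psi(x,b)$, define the reference answer
$$\mathbb E_{\mu_{1/2}}\psi(x,1)+p_0\,\mathbb E_{\mu'}[\psi(x,0)-\psi(x,1)].$$
It does not depend on $\pi$. By (15) and Markov's inequality, it is within $B^{-k}$ of the true expectation except with probability $2B^{-2k}$.

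Let the oracle give the reference answer whenever that is valid. Fix the learner's random choices, and consider its run on reference answers. With at most $B^k$ queries of tolerance at least $B^{-k}$, this is the actual run with probability $1-o(1)$. Its output $h$ does not depend on $\pi$. Applying the same estimate to the query $\mathbf 1_{h(x)\ne b}$ shows that, with probability $1-o(1)$,
$$\Pr[h\ne f_\pi]=\mathbb E_{\mu_{1/2}}(1-h)+p_0\,\mathbb E_{\mu'}(2h-1)+o(1)=\tfrac12+o(1).$$

The numbers of variables and terms are both $2^{O(k\log^2k)}$. Choose $k=\Theta(\log n/(\log\log n)^2)$ so that both are at most $n$. Add irrelevant variables, over which every query is averaged. Then
$$B^k=2^{\Theta(k^2\log k)}=n^{\Theta(\log n/(\log\log n)^3)},$$
which proves the theorem. ∎

## 7 Conclusions

We showed that the statistical query complexity of polynomial-size monotone DNF formulas under the uniform distribution is $n^{(\log n)^{1-o(1)}}$. Verbeurgt's algorithm is therefore nearly optimal in this model even for monotone targets. For the same targets and the same test distribution, training examples of uniformly random weight reduce both the query complexity and the running time to at most $n^{(\log n)^{1/3+o(1)}}$.

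Several questions remain. The lower bound concerns statistical queries only, and it leaves a factor of $(\log\log n)^3$ in the exponent. The algorithm needs biases that tend to zero, so it does not cover mixtures supported on a fixed interval inside $(0,1)$. Finally, we do not know whether the exponent $1/3$ is optimal, or whether multiscale data permit learning in polynomial time.
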